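\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption A1}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\setu}{\mathfrak{u}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Warm-started lattice rules for random elliptic eigenvalue problems:
Optimal orders with a bounded number of Rayleigh quotient iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

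\begin{abstract}
To compute the expected smallest eigenvalue of an elliptic problem with affine,
uniformly distributed coefficients, Gilbert and Scheichl start the Rayleigh
quotient iteration at each lattice point from the eigenvector of a nearby point.
We determine what this can achieve when the stochastic dimension and the
accuracy increase with the number of points. We consider single level,
equal-weight estimators that perform at most $k$ iterations at each point after
the first, starting from one previously computed vector. We construct a problem,
with arbitrarily fast algebraic decay of the coefficient expansion, on which no
randomly shifted lattice rule has order greater than the Monte Carlo order $1/2$.
This holds for every fixed $k$ and for all generating vectors, orderings and
choices of neighbours. After a tent transformation the limit becomes
$2\cdot3^k/(3^k+1)$. A component-by-component construction with a restricted
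search range attains both orders, up to an arbitrarily small loss. The first is
attained whenever the expansion is $p$-summable for some $p<1$, and the second
whenever $p\le 1/2$. Thus for $p\le1/2$ the optimal order with one linear solve
per point is $3/2$. For the same example we also determine, up to an additive
constant, how many iterations a good lattice rule needs at polynomially many of
its points to meet a given tolerance.
\end{abstract}

\section{Introduction}

In this paper we determine how much can be gained by reusing eigenvectors when a
lattice rule is applied to the stochastic eigenvalue problem (EVP)
\begin{equation}\label{eq:evp}
\begin{aligned}
-\nabla\cdot\big(a(x,y)\nabla u(x,y)\big)+b(x,y)\,u(x,y)
&=\lambda(y)\,c(x)\,u(x,y), && x\in D,\\
u(x,y)&=0, && x\in\partial D.
\end{aligned}
\end{equation}
The coefficients $a$ and $b$ depend affinely on a parameter $y=(y_j)_{j\ge1}$,
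which is uniformly distributed on $\Omega=[-\frac12,\frac12]^{\mathbb N}$. The
quantity of interest is the expectation $I=\E[\lambda]$ of the smallest
eigenvalue.

Problems of this type describe, for instance, the criticality of a reactor with
uncertain material data. Quasi-Monte Carlo (QMC) methods for \eqref{eq:evp} were
analysed in \cite{GGKSS}. There, randomly shifted lattice rules with $N$ points
were shown to converge with order $\min(1-\delta,\,1/p-1/2)$, where $p$ is the
summability exponent of the coefficients and $\delta>0$ is arbitrary. Multilevel
and higher order versions are analysed in \cite{GS1}. These error bounds take
the discrete eigenvalue at each quadrature point as given. In practice it is
found by an iteration, every step of which requires a linear solve.

To reduce the number of steps, Gilbert and Scheichl \cite{GS2} start the Rayleigh
quotient (RQ) iteration from the eigenvector of a nearby point, in practice the
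previous one. They prove that each point of a low-discrepancy set in dimension
$s$ has a neighbour within distance $O((\log N)^{1-1/s}N^{-1/s})$. They conclude
that, for a fixed tolerance and large $N$, the number of steps is bounded
uniformly over the points \cite[Section~4.4]{GS2}. A bounded number of steps also
enters their cost analysis. However, convergence to $I$ requires the tolerance to
decrease and $s$ to increase, typically like powers of $N$, and the factor
$N^{-1/s}$ gives no decay once $s\ge\log N$. This leaves open whether a bounded
number of steps can suffice, perhaps with a better lattice or a better choice of
neighbours.

Information from earlier samples has also been reused to accelerate linear
solvers, in stochastic collocation \cite{GJWZ} and in QMC methods for the
Helmholtz equation \cite{GPS}. The separation of QMC points has recently been
studied in detail in fixed dimension \cite{DGLPS,Suzuki}. The work closest to our
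lower bounds is \cite{EGNS}, which finds the optimal worst-case quadrature error
of a curve of given length on a fixed manifold. We know of no earlier lower bound
that accounts for both the quadrature error and the error of a warm-started
solver.

We study equal-weight estimators that visit the points of a randomly shifted
lattice in any order and start the RQ iteration from any one vector computed
earlier (Algorithm~\ref{alg}). We prove three results.
\begin{enumerate}
\item Suppose that at most $k$ steps are taken at each point after the first. For
every $p\in(0,1)$ there is one problem on which the error is at least of order
$N^{-1/2-\delta}$, for every fixed $k$. If the points are tent-transformed, the
error on this problem is at least of order $N^{-2\cdot3^k/(3^k+1)-\delta}$
(Theorem~\ref{thm:lower}).
\item With a sufficiently fine mesh and a sufficiently large $s$, the first order
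is attained, up to $\delta$, for every problem with $p<1$. The second is attained
for every problem with $p\le1/2$ (Theorem~\ref{thm:upper}). For the second it is
enough to start from the previous point, and $k=1$ gives order $3/2-\delta$.
\item Suppose instead that the iteration is run to a tolerance
$\varepsilon\le1/\log N$, that $s\ge\log N$, and that the lattice rule has
worst-case error at most $N^{-\omega}$ for algebraically decaying weights. On the
same problem, without the tent transformation, at least $N^{\omega-\delta}$ points
need $\log_3\log(1/\varepsilon)-\log_3\log\log N-O(1)$ steps
(Theorem~\ref{thm:count}). This number of steps is sharp up to the $O(1)$ term
(Proposition~\ref{prop:count}).
\end{enumerate}
The lower bounds do not cover estimators that combine several earlier vectors,
use unequal weights, or cancel iteration errors between levels.

The Monte Carlo barrier has a geometric cause. In high dimension the short
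vectors of a lattice span only a small subspace. The points in the cube therefore
lie on many parallel sheets, and the iteration must make a long jump to reach
each sheet. A rule with error $\calE$ has at least about $1/\calE$ sheets. Each
jump leaves an overestimate of the eigenvalue, and these errors cannot cancel, so
that roughly $\calE\gtrsim1/(N\calE)$. The tent transformation reflects the sheets
at the faces of the cube instead of cutting them.

Our upper bounds use several known ideas. Second order convergence of
tent-transformed lattice rules is due to Hickernell \cite{Hick}, and our choice of
weights follows \cite{DKLNS}. Sampling along a tent-transformed line with integer
frequencies is familiar from sensitivity analysis \cite{STC}.

The paper is organised as follows. Section~\ref{sec:back} collects the background
material. In Section~\ref{sec:alg} we define the estimators and bound the effect
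of an RQ step from both sides. Section~\ref{sec:lower} contains the example and
the lower bounds, and Section~\ref{sec:upper} the matching upper bounds. Two
properties of the example are verified in the appendix.

\section{Mathematical background}\label{sec:back}

We work under the following assumption, which is implied by that of \cite{GS2}.

\begin{assumption}\hfill
\begin{enumerate}
\item $D\subset\R^d$, $d\le3$, is a bounded convex domain.
\item $a=a_0+\sum_{j\ge1}y_ja_j$ and $b=b_0+\sum_{j\ge1}y_jb_j$, where
$a_j,b_j,c\in L^\infty(D)$ and $\sum_{j\ge0}\|\nabla a_j\|_{L^\infty}<\infty$.
\item $a,c\ge a_{\min}>0$ and $b\ge0$ on $D\times\Omega$.
\item The numbers $\beta_j=\max(\|a_j\|_{L^\infty},\|b_j\|_{L^\infty},2^{-j})$
satisfy $\sum_{j\ge1}\beta_j^p<\infty$ for some $p\in(0,1)$.
\end{enumerate}
\end{assumption}

We write $|y-y'|_\beta=\sum_j\beta_j|y_j-y_j'|$, and $|\cdot|$ is the Euclidean
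norm. Constants, including those hidden in $\lesssim$, may depend on the problem
and on parameters that have been fixed. They do not depend on $N$, $s$, the mesh,
the generating vector or the shift.

\subsection{Variational eigenvalue problems}

Let $V=H^1_0(D)$ with norm $\|v\|_V=\|\nabla v\|_{L^2}$, and define
\[
\calA(y;v,w)=\int_D\big(a\nabla v\cdot\nabla w+bvw\big),\qquad
\calM(v,w)=\int_Dcvw,\qquad
R(y;v)=\frac{\calA(y;v,v)}{\calM(v,v)}.
\]
Then $\lambda(y)=\min_{v\ne0}R(y;v)$, and $u(y)$ denotes the positive minimiser
with $\|u(y)\|_\calM=1$. For nonzero $v,w$ let
\[
\dist(v,w)=\min_{\chi\in\R}\frac{\|v-\chi w\|_\calM}{\|v\|_\calM}
\]
be the sine of the angle between them. It equals the norm of the difference of
the orthogonal projections onto the two lines, so it is symmetric and satisfies
the triangle inequality.

We use three facts from \cite[Propositions~2.1 and~2.4, Lemma~3.4]{GGKSS}, all
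uniform in $y\in\Omega$. First, $u(y)$ is bounded in $H^2(D)$. Second, the gap
between the two smallest eigenvalues is at least some $\rho\in(0,1]$, and hence
\begin{equation}\label{eq:gap}
R(y;v)-\lambda(y)\ge\rho\,\dist(v,u(y))^2.
\end{equation}
Third, for each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all
finitely supported multi-indices $\nu$,
\begin{equation}\label{eq:der}
|\partial^\nu\lambda(y)|\lesssim(|\nu|!)^{1+\epsilon}\prod_j(C_\epsilon\beta_j)^{\nu_j}.
\end{equation}

\subsection{Dimension truncation and finite elements}

We identify $y\in[-\frac12,\frac12]^s$ with $(y,0,0,\dots)\in\Omega$ and write
$I_s$ for the integral of $\lambda$ over this cube. As a minimum of affine
functions, $\lambda$ is concave. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
I_1\ge I_2\ge\dots\ge I.
\end{equation}
If the $\beta_j$ are non-increasing, then $I_s-I\lesssim s^{1-2/p}$
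\cite[Theorem~4.1]{GGKSS}.

Let $V_h\subset V$ be the piecewise linear finite element (FE) spaces on a shape
regular family of meshes. Let $\lambda_h(y)$ be the minimum of $R(y;\cdot)$ over
$V_h$, and $u_h(y)$ a normalised minimiser. There is $\bar h>0$ such that, for
$h\le\bar h$,
\begin{equation}\label{eq:fe}
0\le\lambda_h(y)-\lambda(y)\le C_\lambda h^2
\end{equation}
and the gap between the two smallest FE eigenvalues is at least $\rho/2$, see
\cite[Theorem~2.2 and (2.15)]{GS1}.

\subsection{Quasi-Monte Carlo integration}

Define the shift map $\Phi_1(t)=\{t\}-\frac12$ and the tent map
$\Phi_2(t)=\frac12-|2\{t\}-1|$, applied componentwise to vectors. Both carry the
uniform distribution on $[0,1)$ to that on $[-\frac12,\frac12]$. For
$\alpha\in\{1,2\}$, $N\ge2$, a generating vector $z\in\Z^s$ and a uniform random
shift $\Delta\in[0,1)^s$, the lattice rule is
\begin{equation}\label{eq:rule}
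Qf=\frac1N\sum_{n=0}^{N-1}f\big(\Phi_\alpha(nz/N+\Delta)\big).
\end{equation}
The case $\alpha=1$ is the rule used in \cite{GS2}. Let $\widehat f(\ell)$,
$\ell\in\Z^s$, be the Fourier coefficients of $f\circ\Phi_\alpha$. Then
\begin{equation}\label{eq:alias}
\E_\Delta\big[Qf\,\exp(-2\pi\mathrm i\,\ell\cdot\Delta)\big]=
\begin{cases}\widehat f(\ell)&\text{if }\ell\cdot z\equiv0\pmod N,\\0&\text{otherwise.}\end{cases}
\end{equation}
For smooth $f$ of one variable and $\ell\ne0$, integration by parts gives, for
$\alpha=1$ and $\alpha=2$ respectively,
\begin{align}
2\pi\mathrm i\ell\,\widehat f(\ell)&=f(-\tfrac12)-f(\tfrac12)
+\int_{-1/2}^{1/2}f'(y)\exp\big(-2\pi\mathrm i\ell(y+\tfrac12)\big)\rd y,\label{eq:ibp1}\\
\pi^2\ell^2\widehat f(\ell)&=(-1)^\ell f'(\tfrac12)-f'(-\tfrac12)
-\int_{-1/2}^{1/2}f''(y)\cos\big(\pi\ell(y+\tfrac12)\big)\rd y.\label{eq:ibp2}
\end{align}
Given positive weights $\gamma_\setu$, we measure the quality of $z$ by
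\begin{equation}\label{eq:merit}
E(z)^2=\sum_{\substack{\ell\in\Z^s\setminus\{0\}\\ \ell\cdot z\equiv0\ (\mathrm{mod}\ N)}}
\gamma_{\setu(\ell)}\prod_{j\in\setu(\ell)}|\ell_j|^{-2\alpha},
\qquad \setu(\ell)=\{j:\ell_j\ne0\}.
\end{equation}
For $\alpha=1$, $E(z)$ is the shift-averaged worst-case error in the unanchored
Sobolev space with weights $(2\pi^2)^{|\setu|}\gamma_\setu$. This is the quantity
minimised by the usual component-by-component (CBC) construction \cite{DKS}.

\subsection{Geometry of numbers}

For $m\le s$ consider the lattice $\Lambda=\Z^m+\Z\,(z_1,\dots,z_m)/N$, for which
$\det\Lambda\ge1/N$. Its dual lattice consists of the $\ell\in\Z^m$ with
$\sum_{j\le m}\ell_jz_j\equiv0\pmod N$. Let $L$ be the length of a shortest nonzero
dual vector, and let $\mu$ be the covering radius of $\Lambda$, that is, the
largest distance from a point of $\R^m$ to $\Lambda$. Banaszczyk's transference
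theorem \cite{Ban} states that
\begin{equation}\label{eq:transfer}
\mu\le\frac{m}{2L}.
\end{equation}
Keeping only the term of a shortest dual vector in \eqref{eq:merit} shows that
\begin{equation}\label{eq:EL}
E(z)\ge L^{-\alpha m}\min_{\emptyset\ne\setu\subseteq\{1,\dots,m\}}\gamma_\setu^{1/2}.
\end{equation}

\section{Warm-started lattice rules for stochastic EVPs}\label{sec:alg}

An \emph{RQ step} at $y$ maps a nonzero $v\in V_h$ to the solution $v^+\in V_h$ of
\[
\calA(y;v^+,w)-\sigma\calM(v^+,w)=\calM(v,w)\quad\text{for all }w\in V_h,
\qquad\sigma=R(y;v).
\]
If $\sigma$ is an FE eigenvalue, we take $v^+=v$ when $v$ is an eigenvector, and
otherwise any eigenvector for $\sigma$. The normalisation of $v^+$ is immaterial.

\begin{algorithm}[Warm-started lattice rule]\label{alg}
Given $h$, $s$, $N$, $z$ and $\alpha$:
\begin{enumerate}
\item Draw $\Delta$ and list the points of \eqref{eq:rule} in some order as
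$t_0,\dots,t_{N-1}$.
\item Choose any nonzero $v_0\in V_h$.
\item For $n=1,\dots,N-1$, choose an index $n^-<n$ and an integer $k_n\ge0$, and
compute $v_n$ from $v_{n^-}$ by $k_n$ RQ steps at $t_n$.
\item Return $\widehat Q=N^{-1}\sum_{n=0}^{N-1}R(t_n;v_n)$.
\end{enumerate}
\end{algorithm}

All choices may depend on the problem and, measurably, on $\Delta$. We write
\[
e_n=R(t_n;v_n)-\lambda(t_n)\ge0,\qquad\bar e=\frac1N\sum_{n=0}^{N-1}e_n,
\qquad\calE=\E_\Delta|\widehat Q-I|.
\]
Thus $\widehat Q=Q\lambda+\bar e$. The mean absolute error $\calE$ is at most the
root-mean-square error.

The cubic convergence of the RQ iteration is classical \cite{Parlett}. We need it
in two non-asymptotic forms. The first says that the iteration is never faster
than cubic, wherever it starts.

\begin{lemma}\label{lem:slow}
For all $h$, $y\in\Omega$ and nonzero $v\in V_h$,
\[
\tfrac12\dist(v^+,u_h(y))\ge\big(\tfrac12\dist(v,u_h(y))\big)^3.
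\]
\end{lemma}

\begin{proof}
Let $w_1=u_h(y),w_2,\dots$ be an $\calM$-orthonormal eigenbasis of $V_h$ with
eigenvalues $\lambda_{1,h}\le\lambda_{2,h}\le\cdots$. Write $v=\sum_ig_iw_i$ with
$\sum_ig_i^2=1$, and put $\varsigma=\dist(v,w_1)$ and $e=\sigma-\lambda_{1,h}$. If
$\sigma$ is an eigenvalue or $g_1=0$, then either $v^+=v$ or $v^+\perp w_1$, and
the claim is clear. Otherwise $v^+=\sum_ig_i(\lambda_{i,h}-\sigma)^{-1}w_i$, so
\[
\tan\angle(v^+,w_1)=\frac e{|g_1|}\Big(\sum_{i\ge2}\frac{g_i^2}{(\lambda_{i,h}-\sigma)^2}\Big)^{1/2}.
\]
Since $\sum_ig_i^2(\lambda_{i,h}-\lambda_{1,h})=e$, we have
$\sum_{i\ge2}g_i^2|\lambda_{i,h}-\sigma|\le2e$. H\"older's inequality gives
\[
\varsigma^3=\Big(\sum_{i\ge2}g_i^2\Big)^{3/2}
\le\Big(\sum_{i\ge2}g_i^2|\lambda_{i,h}-\sigma|\Big)
\Big(\sum_{i\ge2}\frac{g_i^2}{(\lambda_{i,h}-\sigma)^2}\Big)^{1/2}
\le2\tan\angle(v^+,w_1).
\]
As $\varsigma\le1$, it follows that $\sin\angle(v^+,w_1)\ge\varsigma^3/4$.
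\end{proof}

Consequently, an accurate result is possible only if the starting vector was
already close to the eigenfunction.

\begin{lemma}\label{lem:edge}
Let $k\ge0$ and $K=2\cdot3^k$. For every $n$ we have
$\dist(v_n,u(t_n))\le3(e_n/\rho)^{1/K}$. If $n\ge1$ and $k_n\le k$, then also
$\dist(v_{n^-},u(t_n))\le3(e_n/\rho)^{1/K}$.
\end{lemma}

\begin{proof}
We may assume that $\chi=(e_n/\rho)^{1/2}\le1$. Since
$\lambda_h(t_n)\le R(t_n;v_n)$, inequality \eqref{eq:gap} shows that both $v_n$ and
$u_h(t_n)$ are within distance $\chi$ of $u(t_n)$. This gives the first claim,
and also $\dist(v_n,u_h(t_n))\le2\chi$. Applying Lemma~\ref{lem:slow} $k_n$ times
yields $\dist(v_{n^-},u_h(t_n))\le2\chi^{1/3^k}$. The second claim follows by the
triangle inequality.
\end{proof}

For the opposite direction put $\xi(y;v)=(R(y;v)-\lambda_h(y))^{1/2}$ for nonzero
$v\in V_h$.

\begin{lemma}\label{lem:fast}
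There is a constant $C_1$ with the following property. Let $h\le\bar h$,
$y,y'\in\Omega$, and suppose that $\chi=C_1(\xi(y';v)+|y-y'|_\beta)\le1$. Then the
vector $v^{(k)}$ obtained from $v$ by $k$ RQ steps at $y$ satisfies
$\xi(y;v^{(k)})\le\chi^{3^k}$.
\end{lemma}

\begin{proof}
The form $\calB_y=\calA(y;\cdot,\cdot)-\lambda_h(y)\calM$ is positive semidefinite
on $V_h$, and $u_h(y)$ lies in its kernel. The FE gap gives
$\|w\|_V^2\lesssim\calB_y(w,w)$ whenever $w$ is $\calM$-orthogonal to $u_h(y)$.
Inserting $u_h(y')$ into $R(y;\cdot)$, and vice versa, gives
$|\lambda_h(y)-\lambda_h(y')|\lesssim|y-y'|_\beta$. Hence $\calB_y-\calB_{y'}$ has
norm $\lesssim|y-y'|_\beta$ with respect to $\|\cdot\|_V$.

Let $u'=u_h(y')$, and let $w'$ be its component orthogonal to $u_h(y)$. Then
\[
\calB_y(u',u')=\calB_y(u',w')=(\calB_y-\calB_{y'})(u',w')
\lesssim|y-y'|_\beta\,\calB_y(u',u')^{1/2}.
\]
Normalise $v$, and let $w$ be its component orthogonal to $u'$. The triangle
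inequality for the seminorm induced by $\calB_y$ gives
\begin{equation}\label{eq:move}
\xi(y;v)\le\calB_y(u',u')^{1/2}+\calB_y(w,w)^{1/2}
\le C_0\big(|y-y'|_\beta+\xi(y';v)\big).
\end{equation}

Now use the notation of Lemma~\ref{lem:slow}, so that $e=\xi(y;v)^2$. If $e=0$
then $v^+=v$. If $0<e\le\rho/4$, then $g_1^2\ge\frac12$ and
$\lambda_{i,h}-\sigma\ge\rho/4$ for $i\ge2$, so
\[
\xi(y;v^+)^2=\frac{\sum_{i\ge2}g_i^2(\lambda_{i,h}-\lambda_{1,h})(\lambda_{i,h}-\sigma)^{-2}}
{\sum_{i\ge1}g_i^2(\lambda_{i,h}-\sigma)^{-2}}\le\frac{32\,e^3}{\rho^2}.
\]
With $A=(32/\rho^2)^{1/4}\ge1$, the condition $A\xi(y;v)\le1$ therefore implies
$A\xi(y;v^+)\le(A\xi(y;v))^3$. Iterate this and use \eqref{eq:move}, with
$C_1=AC_0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A model problem}

Fix $D$, $p\in(0,1)$ and $\tau>1/p$. Choose a closed ball $B\subset D$ and a
nonzero $\psi\in C_c^\infty(D\setminus B)$ with $0\le\psi\le1$. Inside $B$ choose
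disjoint balls with centres $x_j$ and radii $r_j=r_1j^{-2}$. Let
$\phi_j(x)=\phi((x-x_j)/r_j)$, where $\phi$ is smooth, is supported in the unit
ball, and satisfies $\int\phi=0$ and $\|\phi\|_{L^\infty}=1$. For
$\theta\in(0,1)^3$ set
\begin{equation}\label{eq:model}
a=c=1,\qquad
b(x,y)=\zeta(\tau)+\theta_1\psi(x)+\sum_{j\ge1}y_j\,j^{-\tau}\big(\theta_2\psi(x)+\theta_3\phi_j(x)\big),
\end{equation}
where $\zeta$ is the Riemann zeta function. Since $\|b_j\|_{L^\infty}\le j^{-\tau}$,
Assumption~A1 holds.

The functions $\phi_j$ ensure that the eigenfunction determines the parameter.
The function $\psi$ couples all the variables, so that no Fourier coefficient of
the eigenvalue is unusually small. Let $\lambda^{[m]}=\E[\lambda\mid y_1,\dots,y_m]$.
The next result is proved in the appendix.

\begin{proposition}\label{prop:model}
For almost every $\theta\in(0,1)^3$, problem \eqref{eq:model} has the following
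properties.
\begin{itemize}
\item[(P1)] There is $C$ such that, with $\Gamma_m=Cm^{\tau+2d+5}$, for all
$m\ge1$ and $y,y'\in\Omega$,
\[
\big|(y_j-y_j')_{j\le m}\big|\le\Gamma_m\dist(u(y),u(y')).
\]
\item[(P2)] For every $m\ge1$ there is $c_m>0$ such that
$\big|\widehat{\lambda^{[m]}}(\ell)\big|\ge c_m|\ell|^{-\alpha m}$ for
$\alpha\in\{1,2\}$ and all nonzero $\ell\in\Z^m$.
\end{itemize}
\end{proposition}

For the rest of this section we fix such a $\theta$. For $m\le s$ we write
$\bar t_n\in\R^m$ for the first $m$ coordinates of $t_n$.

\subsection{Bias and long jumps}

The errors due to truncation, discretisation and iteration are all nonnegative
in the mean. This allows us to separate them without assumptions on $h$ or $s$.

\begin{lemma}\label{lem:bias}
We have $\E_\Delta[\bar e]\le\calE$. Moreover, for fixed $m\ge2$,
\[
\calE\gtrsim L^{-\alpha m}\quad\text{if }s\ge m,\qquad
\calE\gtrsim1\quad\text{if }s<m.
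\]
\end{lemma}

\begin{proof}
Since $\E_\Delta[Q\lambda]=I_s$, we have
\begin{equation}\label{eq:bias}
(I_s-I)+\E_\Delta[\bar e]=\E_\Delta[\widehat Q-I]\le\calE.
\end{equation}
Both terms on the left are nonnegative, which proves the first claim.

Let $s\ge m$, and let $\ell$ be a shortest dual vector, padded with zeros. Let
$f(y_1,\dots,y_m)$ be the average of $\lambda(y_1,\dots,y_s,0,\dots)$ over
$y_{m+1},\dots,y_s$. By \eqref{eq:alias},
\[
|\widehat f(\ell)|=\big|\E_\Delta\big[(\widehat Q-I-\bar e)\exp(-2\pi\mathrm i\,\ell\cdot\Delta)\big]\big|
\le\calE+\E_\Delta[\bar e].
\]
By concavity $f\ge\lambda^{[m]}$, and the integral of $f-\lambda^{[m]}$ is $I_s-I$.
Together with \eqref{eq:bias} this gives
$\big|\widehat{\lambda^{[m]}}(\ell)\big|\le2\calE$, and (P2) applies.

Finally, $\lambda$ is strictly concave. Indeed, let $y\ne y'$ and
$w=u(\frac12(y+y'))$. Then $\lambda(\frac12(y+y'))=\frac12(R(y;w)+R(y';w))$, and by
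(P1) the function $w$ cannot minimise both quotients. Hence $I_{m-1}>I_m$. For
$s<m$, \eqref{eq:jensen} and \eqref{eq:bias} give $\calE\ge I_{m-1}-I_m$.
\end{proof}

The next lemma is the main geometric step.

\begin{lemma}\label{lem:far}
Let $\alpha=1$, $2\le m\le s$, $L\ge16m$ and $0<q\le m-1$. Put $\eta=N^{-1/q}$, and
call an index $n\ge1$ \emph{far} if
\[
\max\big\{\dist(v_n,u(t_n)),\ \dist(v_{n^-},u(t_n))\big\}>\frac\eta{2\Gamma_m}.
\]
For every shift and every run of Algorithm~\ref{alg}, the number of far indices is
at least $\frac14\big(L/(4m)\big)^{m-q}$.
\end{lemma}

\begin{proof}
Let $U$ be the span of all vectors in $\Lambda$ of length at most $\eta$. Choose a
basis of $U$ among these vectors, and complete it to a basis of $\R^m$ by standard
unit vectors, which also belong to $\Lambda$. Hadamard's inequality gives
$1/N\le\det\Lambda\le\eta^{\dim U}$. Hence $\dim U\le q$.

The points $\bar t_n$ are exactly the points of a translate of $\Lambda$ that lie
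in $[-\frac12,\frac12)^m$. Call the cosets $\bar t_n+U$ \emph{sheets}, and let $J$ be
their number. In the ball of radius $\frac14$ about the origin of $U^\perp$, take a
maximal set of points with mutual distances greater than $2\mu$. By comparison of
volumes it has at least $(8\mu)^{-(m-\dim U)}$ elements. Each of them is within
$\mu$ of a point of the translated lattice. That point lies in the cube, because
$\mu\le1/32$ by \eqref{eq:transfer}. The lattice points so obtained have distinct
projections onto $U^\perp$. Using \eqref{eq:transfer} again, we get
\[
J\ge\big(L/(4m)\big)^{m-q}\ge4.
\]

Say that a vector $v$ \emph{marks} the sheet $\bar t_n+U$ if
$\dist(v,u(t_n))\le\eta/(2\Gamma_m)$. If this inequality holds for both $n$ and
$n'$, then (P1) gives $|\bar t_n-\bar t_{n'}|\le\eta$. Since
$\bar t_n-\bar t_{n'}\in\Lambda$, this difference lies in $U$. Thus every vector
marks at most one sheet.

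Let $\mathcal S$ consist of $0$ and the far indices. If $n\notin\mathcal S$, then
$v_n$ and $v_{n^-}$ both mark $\bar t_n+U$. Follow the chain $n,n^-,(n^-)^-,\dots$
until it first enters $\mathcal S$, say at $j$. All vectors along this chain mark
the same sheet, so $v_j$ marks $\bar t_n+U$. Therefore every sheet either contains
$\bar t_j$ or is marked by $v_j$, for some $j\in\mathcal S$. It follows that
$J\le2|\mathcal S|$, and the number of far indices is at least $J/2-1\ge J/4$.
\end{proof}

\subsection{A bounded number of iterations}

\begin{theorem}\label{thm:lower}
Consider problem \eqref{eq:model} with $\theta$ as in
Proposition~\ref{prop:model}, and fix $k\ge1$ and $\delta>0$. For all $h$, $s$,
$N$ and $z$, and all choices in Algorithm~\ref{alg} with $k_n\le k$ for every $n$,
\[
\E_\Delta|\widehat Q-I|\gtrsim
\begin{cases}
N^{-1/2-\delta}&\text{if }\alpha=1,\\[1mm]
N^{-2\cdot3^k/(3^k+1)-\delta}&\text{if }\alpha=2.
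\end{cases}
\]
The constant depends only on the problem, $k$ and $\delta$.
\end{theorem}

\begin{proof}
Let $K=2\cdot3^k$. We fix $m\ge2$ below in terms of $k$ and $\delta$. If $s<m$ or
$L<16m$, then $\calE\gtrsim1$ by Lemma~\ref{lem:bias}. So assume $s\ge m$ and
$L\ge16m$.

Let $\alpha=1$ and fix $q\le m-1$. By Lemma~\ref{lem:edge}, every far index has
$e_n\ge\rho\,(\eta/(6\Gamma_m))^K\gtrsim N^{-K/q}$. Lemmas~\ref{lem:bias}
and~\ref{lem:far} therefore give
\[
\calE\ge\E_\Delta[\bar e]\gtrsim N^{-1-K/q}L^{m-q}\gtrsim N^{-1-K/q}\,\calE^{-(1-q/m)}.
\]
Hence $\calE\gtrsim N^{-(1+K/q)/(2-q/m)}$. Choosing first $q$ and then $m$
sufficiently large proves the first bound.

Let $\alpha=2$. The map $\Phi_2$ is $\Z^m$-periodic, maps onto the cube, and has
Lipschitz constant $2$. Thus every point of $[-\frac12,\frac12]^m$ is within
$2\mu\le m/L$ of some $\bar t_n$. Applying this to a grid of spacing $3m/L$, we find
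$J\ge(L/(3m))^m\ge2$ points $\bar t_n$ with mutual distances at least $m/L$. By
(P1), their eigenfunctions have mutual distances at least $m/(L\Gamma_m)$.

Form a graph with the $2N$ labelled vertices $u(t_n)$ and $v_n$. Join $u(t_n)$ to
$v_n$ for all $n$, and to $v_{n^-}$ for $n\ge1$. This graph is a tree. By
Lemma~\ref{lem:edge} and Jensen's inequality, its total length $T$ with respect to
$\dist$ satisfies
\[
T\le6\sum_n(e_n/\rho)^{1/K}\le6N(\bar e/\rho)^{1/K}.
\]
A closed walk that traverses each edge twice visits the $J$ separated
eigenfunctions. Hence $2T\ge Jm/(L\Gamma_m)\gtrsim L^{m-1}$ for every shift.
Lemma~\ref{lem:bias} now gives
\[
\calE^{1/K}\gtrsim\frac{L^{m-1}}N\gtrsim\frac{\calE^{-(m-1)/(2m)}}N.
\]
As $m\to\infty$, the exponent $1/K+(m-1)/(2m)$ tends to $(3^k+1)/(2\cdot3^k)$. This
proves the second bound.
\end{proof}

The theorem remains true for the average of a fixed number of runs with
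independent shifts. The bound \eqref{eq:bias} is unchanged, and the Fourier
coefficient in Lemma~\ref{lem:bias} is only divided by the number of runs.

\subsection{Iteration counts for good lattice rules}

We now let the iteration run to a tolerance $\varepsilon$, and define
\[
k_*=\log_3\frac{\log(1/\varepsilon)}{\log\log N}.
\]

\begin{theorem}\label{thm:count}
Consider the problem of Theorem~\ref{thm:lower} with $\alpha=1$. Fix
$\omega,\delta,\tau'>0$ and weights with
$\gamma_\setu\ge\prod_{j\in\setu}(j+1)^{-\tau'}$. There are $C$ and $N_0$ such that
the following holds for $N\ge N_0$, $0<\varepsilon\le1/\log N$, every shift, and
every run of Algorithm~\ref{alg} in which $e_n\le\varepsilon$ for all $n$.
\begin{itemize}
\item[(i)] If $s\ge\log N$ and $E(z)\le N^{-\omega}$, then $k_n\ge k_*-C$ for at
least $N^{\omega-\delta}$ indices $n$.
\item[(ii)] If $N$ is a power of $2$ and $s\ge2\log_2N$, then for all but a
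fraction $1/N$ of the vectors $z\in\{1,3,\dots,N-1\}^s$ we have $k_n\ge k_*-C$ for
every $n\ge1$.
\end{itemize}
The exceptional set in (ii) does not depend on the shift or the run.
\end{theorem}

\begin{proof}
For large $N$ we have $\varepsilon\le\rho^2$, so
$\log(\rho/\varepsilon)\ge\frac12\log(1/\varepsilon)$. It therefore suffices to
show, for the indices in question and some constant $C'$, that
\begin{equation}\label{eq:goal}
(\varepsilon/\rho)^{1/(2\cdot3^{k_n})}\ge(\log N)^{-C'}.
\end{equation}

(i) Fix a small $\chi\in(0,\frac12)$, and put
$m=\lfloor\chi\log N/\log\log N\rfloor$ and $q=\chi m$. For large $N$ we have
$2\le m\le s$, $4m\le\log N$ and $(\log N)^m\le N^\chi$. By \eqref{eq:EL},
\[
\big(L/(4m)\big)^m\ge N^\omega(m+1)^{-\tau'm/2}(4m)^{-m}\ge N^{\omega-(1+\tau'/2)\chi}.
\]
If $\chi$ is small and $N$ is large, this implies $L\ge16m$. Lemma~\ref{lem:far}
then provides at least
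$\frac14N^{(1-\chi)(\omega-(1+\tau'/2)\chi)}\ge N^{\omega-\delta}$ far indices.
Moreover, $\log(1/\eta)=(\log N)/q\le2\chi^{-2}\log\log N$, and $\Gamma_m$ is
bounded by a power of $\log N$. So Lemma~\ref{lem:edge} gives \eqref{eq:goal} at
every far index.

(ii) Let $m=2\log_2N$, and draw the $z_j$ independently and uniformly. For
$0<n<N$, the number $\{nz_j/N\}$ is uniformly distributed over the odd multiples of
$2^{-i}$ in $(0,1)$, for some $i\ge1$. It therefore lies in $[\frac14,\frac34]$ with
probability at least $\frac12$. With probability at least $1-N2^{-m}=1-1/N$, this
happens for every such $n$ in at least one coordinate $j\le m$. In that case
$|\bar t_n-\bar t_{n'}|\ge\frac14$ for all $n\ne n'$ and all shifts. By (P1),
\eqref{eq:gap} and Lemma~\ref{lem:edge},
\[
\frac1{4\Gamma_m}\le\dist(u(t_n),v_{n^-})+\dist(v_{n^-},u(t_{n^-}))
\le4(\varepsilon/\rho)^{1/(2\cdot3^{k_n})},
\]
which is \eqref{eq:goal}.
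\end{proof}

Part (i) covers CBC rules for algebraically decaying weights, with any $\omega$
below their guaranteed order. The mesh is arbitrary, so the theorem also applies
to the coarse eigenproblems in \cite[Algorithm~2]{GS2}. There $s$ is the coarse
truncation dimension, and $\varepsilon$ bounds the sum of the coarse FE error and
the solver tolerance.

\section{Lattice rules that attain the bounds}\label{sec:upper}

Throughout this section the problem is any one that satisfies Assumption~A1.

\subsection{A CBC construction with a restricted search range}

Fix $\epsilon\in(0,1)$ with $p(1+\epsilon)<1$, and use in \eqref{eq:merit} the
weights
\begin{equation}\label{eq:weights}
\gamma_\setu=\sum_{\nu\in\{1,\dots,\alpha\}^\setu}
\Big((|\nu|!)^{1+\epsilon}\prod_{j\in\setu}(C_\epsilon\beta_j)^{\nu_j}\Big)^2.
\end{equation}
Given an integer $1\le Z\le N$, choose $z_1,z_2,\dots$ successively, with
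$z_j\in\{1,\dots,Z\}$ minimising $E(z_1,\dots,z_j)$. For $Z\ll N$, consecutive
lattice points are close modulo $1$ in every coordinate. The standard averaging
argument \cite{DKS} then gives an error bound with $Z$ in place of $N$.

\begin{lemma}\label{lem:cbc}
Let $N$ be a prime power, and fix $\kappa\in[p,2]$ with $\kappa>1/\alpha$. Then
\[
\big(\E_\Delta|Q\lambda-I_s|^2\big)^{1/2}\lesssim E(z)\lesssim Z^{-1/\kappa}.
\]
\end{lemma}

\begin{proof}
In one variable, \eqref{eq:ibp1} bounds $|\widehat f(\ell)|$ by
$\|f'\|_\infty/(\pi|\ell|)$, and \eqref{eq:ibp2} bounds it by
$2(\|f'\|_\infty+\|f''\|_\infty)/(\pi\ell)^2$. Apply these identities to $\lambda$
in each variable $j\in\setu(\ell)$, and then use \eqref{eq:der} and the
Cauchy--Schwarz inequality. Since $8/\pi^4<1$, we obtain
\[
|\widehat\lambda(\ell)|^2\lesssim\gamma_{\setu(\ell)}\prod_{j\in\setu(\ell)}|\ell_j|^{-2\alpha}.
\]
The first inequality follows from \eqref{eq:alias} and Parseval's identity.

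Write $E(z)^2=\sum_{j\le s}\Theta_j$, where $\Theta_j$ contains the terms with
$\max\setu(\ell)=j$. The component $z_j$ minimises $\Theta_j$. For such an $\ell$,
let $g=\gcd(\ell_j,N)$. The solutions $z_j$ of $\ell\cdot z\equiv0\pmod N$ form at
most one residue class modulo $N/g$. Their proportion in $\{1,\dots,Z\}$ is
therefore at most $1/Z+g/N\le2g/Z$. Since $N$ is a prime power,
\[
\sum_{i\in\Z\setminus\{0\}}\frac{\gcd(i,N)}{|i|^{\alpha\kappa}}
\le2\zeta(\alpha\kappa)\sum_{g\mid N}g^{1-\alpha\kappa}
\le\frac{2\zeta(\alpha\kappa)}{1-2^{1-\alpha\kappa}}.
\]
Bound $\Theta_j^{\kappa/2}$ by its average over all candidates $z_j$, and use the
subadditivity of $x\mapsto x^{\kappa/2}$. This gives, for some constant $C$,
\[
E(z)^\kappa\le\sum_j\Theta_j^{\kappa/2}
\lesssim\frac1Z\sum_\setu\gamma_\setu^{\kappa/2}\big(2\zeta(\alpha\kappa)\big)^{|\setu|}
\le\frac1Z\sum_\nu\Big((|\nu|!)^{1+\epsilon}\prod_j(C\beta_j)^{\nu_j}\Big)^\kappa,
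\]
where $\nu$ ranges over the finitely supported multi-indices with entries at most
$2$. As $\kappa\ge p$, it suffices to show that the last sum is finite when
$\kappa$ is replaced by $p$. Using $\nu!\le2^{|\nu|}$ and the multinomial theorem,
that sum is at most
\[
\sum_{n\ge0}(n!)^{p(1+\epsilon)-1}\Big(2\sum_j(C\beta_j)^p\Big)^n<\infty.\qedhere
\]
\end{proof}

\subsection{Error analysis}

\begin{theorem}\label{thm:upper}
Let Assumption~A1 hold, fix $k\ge1$ and $\delta>0$, and put $K=2\cdot3^k$ and
$r=\min(2,1/p)$. There is $N_0$ such that the following holds for all prime powers
$N\ge N_0$, all $s$ and all $h\le\bar h$. In Algorithm~\ref{alg} take
$v_0=u_h(t_0)$, $k_n=k$, and $z$ from the restricted CBC construction.
\begin{itemize}
\item[(i)] Let $\alpha=2$, $Z=\lceil N^{K/(K+r)}\rceil$,
$t_n=\Phi_2(nz/N+\Delta)$ and $n^-=n-1$. Then
\[
\big(\E_\Delta|\widehat Q-I|^2\big)^{1/2}\lesssim h^2+(I_s-I)+N^{-rK/(K+r)+\delta}.
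\]
For $p\le1/2$ we have $rK/(K+r)=2\cdot3^k/(3^k+1)$.
\item[(ii)] Let $\alpha=1$ and $Z=\lceil N^{1/2}\rceil$. The ordering and the
indices $n^-$ can be chosen so that
\[
\big(\E_\Delta|\widehat Q-I|^2\big)^{1/2}\lesssim h^2+(I_s-I)+N^{-1/2+\delta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi_n=\xi(t_n;v_n)$, so that $\xi_0=0$. By \eqref{eq:fe},
\begin{equation}\label{eq:split}
|\widehat Q-I|\le|Q\lambda-I_s|+(I_s-I)+C_\lambda h^2+\frac1N\sum_n\xi_n^2.
\end{equation}
By Lemma~\ref{lem:cbc}, the root-mean-square of the first term is
$\lesssim Z^{-r+\delta}$ in (i) and $\lesssim Z^{-1+\delta}$ in (ii). It remains to
bound the last term. Choose $\eta_0>0$ with $2C_1\eta_0\le1$ and
$8C_1^3\eta_0^2\le1$. Lemma~\ref{lem:fast} shows that
\begin{equation}\label{eq:contract}
\xi_n\le\tfrac12\big(\xi_{n^-}+|t_n-t_{n^-}|_\beta\big)
\quad\text{if}\quad\max\big(\xi_{n^-},|t_n-t_{n^-}|_\beta\big)\le\eta_0.
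\end{equation}

(i) As $\Phi_2$ has Lipschitz constant $2$, every step satisfies
$|t_n-t_{n-1}|_\beta\le\eta:=2\|\beta\|_{\ell^1}Z/N$. For large $N$ we have
$\eta\le\eta_0$, and \eqref{eq:contract} gives $\xi_n\le\eta$ by induction. A second
application of Lemma~\ref{lem:fast} yields
\begin{equation}\label{eq:pointwise}
\xi_n^2\le(2C_1\eta)^K\lesssim N^{-rK/(K+r)}
\end{equation}
for every $n$ and every shift. Substituting this into \eqref{eq:split} proves (i).

(ii) We first show that, for large $N$, the graph joining quadrature points at
distance $|\cdot|_\beta\le\eta_0$ is connected. Choose $m_0$ with
$\sum_{j>m_0}\beta_j\le\eta_0/2$, and let $m=\min(s,m_0)$. By Lemma~\ref{lem:cbc},
\eqref{eq:EL} and \eqref{eq:transfer}, we have $\mu\to0$ as $N\to\infty$, uniformly
in $s$. Suppose that $\mu<\frac14$. Move any point of $[-\frac12,\frac12]^m$ into the
cube $[-\frac12+2\mu,\frac12-2\mu]^m$ and take the nearest point of the translated
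lattice. This shows that the closed maximum-norm balls of radius $3\mu$ about the
projected quadrature points cover $[-\frac12,\frac12]^m$. Their intersection graph is
therefore connected. Adjacent points in that graph have $|\cdot|_\beta$-distance at
most $6\mu\|\beta\|_{\ell^1}+\eta_0/2$, which is at most $\eta_0$ for large $N$.

Next consider the sequence $\Phi_1(nz/N+\Delta)$, $n=0,\dots,N-1$. Its $j$th
coordinate increases by $z_j/N$ at each step, apart from at most $z_j$
wrap-arounds. The total $|\cdot|_\beta$-length of the sequence is thus at most
$2Z\|\beta\|_{\ell^1}$. Cut it at all steps longer than $\eta_0$, which leaves
$\lesssim Z$ pieces. Traverse the first piece in order. As long as pieces remain,
connectedness provides a point in one of them within $\eta_0$ of a point already
visited. Enter the piece by this step, and traverse it forwards and backwards
from the entry point.

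All steps have length at most $\eta_0$, so $\xi_n\le\eta_0$ throughout by
\eqref{eq:contract}. Summing \eqref{eq:contract} along the two directions, the sum
of $\xi_n$ over a piece is at most $3\eta_0$ plus the length of the piece. Hence
$\sum_n\xi_n^2\le\eta_0\sum_n\xi_n\lesssim Z$. The last term in \eqref{eq:split} is
therefore $\lesssim N^{-1/2}$.
\end{proof}

For $k=1$, part (i) needs one eigensolve and $N-1$ linear solves. Its order is
$6r/(6+r)-\delta$. For every $p<1$ and small $\delta$, this exceeds the order
$\min(1-\delta,1/p-1/2)$ proved in \cite{GGKSS} with exact eigensolves. The
pointwise bound \eqref{eq:pointwise} also shows that the iteration cannot drift to
a higher eigenvalue. The threshold $N_0$ depends on the spectral gap through
$\eta_0$.

\subsection{Analysis of the nearest available point}

Finally, we show that the number of steps in Theorem~\ref{thm:count} is sharp. The
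following is a counterpart of \cite[Propositions~4.1 and~4.2]{GS2} that is uniform
in the dimension and needs no discrepancy bound.

\begin{proposition}\label{prop:count}
Let Assumption~A1 hold and fix $\delta\in(0,1]$. Let $N$ be sufficiently large,
$0<\varepsilon\le1/\log N$, $h\le\bar h$ and $C_\lambda h^2\le\varepsilon/2$. For any
points $t_0,\dots,t_{N-1}\in\Omega$, all but at most $N^\delta$ indices $n$ have an
index $n^-<n$ with the following property. If $e_{n^-}\le\varepsilon$, then at most
$k_*+C$ RQ steps from $v_{n^-}$ give $e_n\le\varepsilon$.
\end{proposition}

\begin{proof}
Let $m=\lfloor\delta\log N/\log\log N\rfloor$. Divide each of the $m$ coordinates
with the largest $\beta_j$ into $m$ equal intervals. This partitions $\Omega$ into
$m^m\le N^\delta$ cells. By $p$-summability, the remaining $\beta_j$ have sum
$\lesssim m^{1-1/p}$. So every cell has $|\cdot|_\beta$-diameter
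$\lesssim m^{-1}+m^{1-1/p}$.

Unless $t_n$ is the first point in its cell, let $t_{n^-}$ be an earlier point in
that cell. If $e_{n^-}\le\varepsilon$, then for large $N$ the quantity $\chi$ in
Lemma~\ref{lem:fast} is at most $(\log N)^{-c_0}$, for some constant $c_0>0$. After
$k$ steps, $e_n\le(\log N)^{-2c_03^k}+\varepsilon/2$. This is at most $\varepsilon$ as
soon as $3^k\ge\log(2/\varepsilon)/(2c_0\log\log N)$.
\end{proof}

By Lemmas~\ref{lem:slow} and~\ref{lem:fast}, a starting vector with a small but
fixed error needs $\log_3\log(1/\varepsilon)+O(1)$ steps. At the points identified
in Theorem~\ref{thm:count}, a warm start thus saves at most
$\log_3\log\log N+O(1)$ steps.

\section{Conclusion}

We have found the optimal convergence orders of single level lattice rules for
\eqref{eq:evp} when each point after the first receives at most $k$ RQ steps from
one earlier vector. Over the problems satisfying Assumption~A1, the order is $1/2$
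for randomly shifted rules, for every $k\ge1$. For tent-transformed rules and
$p\le1/2$ it is $2\cdot3^k/(3^k+1)$. Starting from the previous point, as proposed
in \cite{GS2}, is optimal in the second case, provided that the generating vector
has small components. We have not determined the optimal order of tent-transformed
rules for $p>1/2$, nor that of estimators which combine several earlier vectors.

\appendix
\section{Proof of Proposition~\ref{prop:model}}

\begin{proof}[Proof of (P1)]
This part holds for every $\theta\in(0,1)^3$. Give $\Omega$ the product topology,
in which it is compact. The map $y\mapsto b(y)$ is continuous into $L^\infty(D)$, so
$y\mapsto u(y)$ is continuous into $L^2(D)$. The eigenfunctions are bounded in
$H^2(D)$, which embeds compactly into $C(\overline D)$. Hence $y\mapsto u(y)$ is
continuous into $C(\overline D)$. Since every $u(y)$ is positive in $D$, the
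eigenfunctions have a uniform positive lower bound on $B$.

Write $u=u(y)$, $u'=u(y')$ and $\mathcal L=-\nabla^2+b(y)-\lambda(y)$. Then
$\mathcal Lu=0$ and
\[
\mathcal Lu'=\big(b(y)-b(y')-\lambda(y)+\lambda(y')\big)u'.
\]
Test this equation with $\phi_j/u'$, which lies in $H^2(D)$ and has compact
support. The function $\phi_j$ has mean zero, and its support is disjoint from
those of $\psi$ and of $\phi_i$ for $i\ne j$. Therefore, for every $\chi\in\R$,
\begin{equation}\label{eq:ident}
\theta_3\,j^{-\tau}(y_j-y_j')\,\|\phi_j\|_{L^2}^2=\int_D(u'-\chi u)\,\mathcal L(\phi_j/u').
\end{equation}
Now
\[
\nabla^2\frac{\phi_j}{u'}=\frac{\nabla^2\phi_j}{u'}
-\frac{2\nabla\phi_j\cdot\nabla u'+\phi_j\nabla^2u'}{(u')^2}
+\frac{2\phi_j|\nabla u'|^2}{(u')^3}.
\]
The lower bound on $u'$, the bound in $H^2(D)$ and the embedding
$H^1(D)\subset L^4(D)$ give
$\|\mathcal L(\phi_j/u')\|_{L^2}\lesssim r_j^{-2}\lesssim j^4$. Also
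$\|\phi_j\|_{L^2}^2\gtrsim j^{-2d}$. Minimising over $\chi$ in \eqref{eq:ident}
yields $|y_j-y_j'|\lesssim j^{\tau+2d+4}\dist(u,u')$, which implies (P1).
\end{proof}

\begin{proof}[Proof of (P2)]
Fix $\alpha$ and $m$. For an integer $\ell\ne0$ let $\calF_\ell f$ be the left-hand
side of \eqref{eq:ibp1} or \eqref{eq:ibp2}, according to the value of $\alpha$, and
let $\calF_0f=\int f$. These functionals are uniformly bounded on
$C^2[-\frac12,\frac12]$. One more integration by parts shows that the integrals in
\eqref{eq:ibp1} and \eqref{eq:ibp2} are $O(\|f\|_{C^3}/|\ell|)$. Thus, as
$|\ell|\to\infty$ with fixed parity, $\calF_\ell$ converges in the dual of $C^3$ to
the corresponding boundary term.

Compactify $\Z$ to $\overline\Z$ by adding one limit point for the even integers
and one for the odd integers. At these two points define $\calF_\ell$ as the
boundary term. Since $\lambda^{[m]}$ is smooth,
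\[
G(\ell;\theta)=(\calF_{\ell_1}\otimes\dots\otimes\calF_{\ell_m})\,\lambda^{[m]}
\]
is a continuous function of $\ell$ on the countable compact set $\overline\Z^m$. We
claim that, for each fixed $\ell\in\overline\Z^m$, we have $G(\ell;\theta)\ne0$ for
almost every $\theta$. By countability, almost every $\theta$ then has this property
for all $\alpha$, $m$ and $\ell$. By compactness, $|G(\cdot\,;\theta)|$ has a
positive minimum on each $\overline\Z^m$. This proves (P2), because for
$\ell\in\Z^m$
\[
\big|\widehat{\lambda^{[m]}}(\ell)\big|\ge|G(\ell;\theta)|\prod_{j\in\setu(\ell)}(2\pi|\ell_j|)^{-\alpha}.
\]

To prove the claim, allow $\theta$ to range over $\R^3$. For every real potential
$b\in L^\infty(D)$, the smallest Dirichlet eigenvalue of $-\nabla^2+b$ is simple. By
analytic perturbation theory \cite[Chapter~VII]{Kato}, it extends to a bounded
holomorphic function of $b$ on a complex neighbourhood of any compact set of real
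potentials. The potentials \eqref{eq:model} form such a set when $y\in\Omega$ and
$\theta$ ranges over a compact set. Hence $G(\ell;\cdot)$ is real analytic on
$\R^3$, and it suffices to show that it is not identically zero.

Take $\theta_3=0$. Then
\[
\lambda(y)=F\big(\theta_1+\theta_2S(y)\big),\qquad S(y)=\sum_{j\ge1}j^{-\tau}y_j,
\]
where $F(t)$ is the smallest eigenvalue for the potential $\zeta(\tau)+t\psi$. The
function $F$ is analytic on $\R$. Its derivative $F'(0)$ is the integral of $\psi$
times a squared positive eigenfunction, so $F'(0)>0$. It is bounded on
$[0,\infty)$, as one sees from a test function supported in $B$. Thus $F$ is not a
polynomial, and none of its derivatives vanishes identically.

Each $\calF_{\ell_j}$ is a nonzero continuous functional on $C^2$, and polynomials
are dense in $C^2$. So there is a least $\nu_j\ge0$ with
$\calF_{\ell_j}(y^{\nu_j})\ne0$. The tensor product annihilates every monomial
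that is not divisible by $y_1^{\nu_1}\cdots y_m^{\nu_m}$. Moreover,
$\E[S^n\mid y_1,\dots,y_m]$ is a polynomial of degree $n$ with leading part
$(\sum_{j\le m}j^{-\tau}y_j)^n$. Expanding $F$ about $\theta_1$, we obtain, as
$\theta_2\to0$,
\[
G(\ell;\theta_1,\theta_2,0)=\theta_2^{|\nu|}\,F^{(|\nu|)}(\theta_1)
\prod_{j=1}^m\frac{j^{-\tau\nu_j}\,\calF_{\ell_j}(y^{\nu_j})}{\nu_j!}
+O\big(|\theta_2|^{|\nu|+1}\big).
\]
Choose $\theta_1$ with $F^{(|\nu|)}(\theta_1)\ne0$. Then the right-hand side is
nonzero for small $\theta_2\ne0$, which proves the claim.
\end{proof}

\end{document}
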